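# Sublinear Time Randomized Approximation Schemes for Metric Bisection and Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized $(1+\epsilon)$-approximation for Metric MIN-BISECTION on $n$ points with running time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$, counting distance queries and arithmetic operations at unit cost. The same bound, with absolute constants, holds for minimizing or maximizing the cut over partitions into *any* number of parts of *any* prescribed sizes. By a known query lower bound, the first term is optimal for minimum bisection when $\epsilon<10^{-3}$ and $\epsilon=\omega(\sqrt{\log n/n})$.

## 1 Introduction

In Metric MIN-BISECTION, an $n$-point metric space is to be split into two sets of equal size, and the cost is the total distance between separated pairs. Metric MIN-PARTITIONING asks instead for $K$ parts of prescribed sizes $p_0n,\dots,p_{K-1}n$. Metric MAX-PARTITIONING is its maximization version.

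Fernandez de la Vega, Karpinski and Kenyon [FKK04] gave a polynomial time approximation scheme (PTAS) for Metric MIN-BISECTION with running time $n^2\cdot2^{O(1/\epsilon^2)}$. They also treated unequal sizes and fixed $K$, by solving a linear program on the whole space for every labeling of a sample of $O(1/\epsilon^4)$ points.

Here we approximate both partitioning problems, with $K$ and the sizes part of the input, in randomized time
$$O(n/\epsilon^2)+\mathrm{poly}(1/\epsilon)\cdot 2^{O(h/\epsilon^2)},\qquad h=\sum_i H(p_i)^2,$$
where $H(p)=-p\ln p-(1-p)\ln(1-p)$ (Theorem 1). We always have $h\le4/e$, because $H(p)\le p\ln(e/p)$ and $p\ln^2(e/p)\le 4/e$. For $K$ equal parts, $h=O(\log^2K/K)$, so the exponent decreases as $K$ grows. For bisection, the first term matches a lower bound of Garg, He and Papakonstantinou [GHP26] in the range of $\epsilon$ given in the abstract.

The closest earlier work falls into two groups. The first concerns additive approximation in dense graphs. Goldreich, Goldwasser and Ron [GGR96] find bisections in time linear in $n$, with exponent $\tilde O(1/\epsilon^3)$. Without size constraints, Mathieu and Schudy [MS08] obtained $O(n^2)+2^{O(1/\epsilon^2)}$ for MAX-CUT. Yaroslavtsev [Y14] improved this to $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$, and obtained $O(K^4n/\epsilon^2)+K^{O(1/\epsilon^2)}$ for $K$ labels.

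The second group concerns metrics. Sublinear time schemes are known for MAX-CUT and related problems [I99b, FK06] and for MAX-$K$-CUT [KLRSZ26]. The query and sample complexity of MAX-CUT are studied in [EM18, BK26]. These problems have no size constraints. The scheme of [FKKV05] allows a constant number of global constraints and runs in polynomial time.

Section 2 collects metric and probabilistic lemmas. Section 3 states the main theorem and reduces it to a labeling problem. Sections 4 and 5 solve that problem for small and for large $n$. Section 6 covers Metric MAX-$K$-CUT, dense graphs and the lower bound.

We use the following notation. The space is $(V,d)$. For functions of one or two points, $f(A)=\sum_{v\in A}f(v)$ and $d(A,B)=\sum_{u\in A,v\in B}d(u,v)$. We put $w(v)=d(v,V)$ and $W=w(V)$. For signed measures $\nu,\nu'$ on $V$, we write $\nu(f)=\sum_v\nu\{v\}f(v)$ and $g(\nu,\nu')=\sum_{u,v}\nu\{u\}\nu'\{v\}g(u,v)$, and similarly $g(\nu,v)$. The uniform probability measure on $V$ is $\pi$, and $x_+=\max(x,0)$. Part $0$ is a largest part, and $\rho=1-p_0$. In the proofs, $1/\epsilon$ is a sufficiently large integer. All implied constants are absolute.

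Our scheme uses the hybrid placement of [GGR96, FKK04] and the linearization of [AKK95, FKK04]. It differs from those algorithms as follows.

- Subtracting the distances to a pivot makes uniform sampling reliable, even in the presence of very remote points.
- A part of proportion $p$ is guessed through only about $p^2\ln(1/p)/\epsilon^2$ of its points. This gives the exponent $h/\epsilon^2$.
- For large $n$, all guessing is done on a sample whose size is independent of $n$. Its solution is then gradually exchanged for a solution on $V$, while a quadratic penalty controls the sizes.
- The points outside the largest part are chosen by successive halving. This keeps the error proportional to the optimum, however unbalanced the sizes are.

## 2 Preliminary Results

### 2.1 First attempt

One could guess the parts of $O(1/\epsilon^2)$ uniformly sampled points and use them to estimate the distance from each point to each part. There are three obstacles. A single remote point, missed by the sample, may dominate all these distances. The guessing costs $K^{\Theta(1/\epsilon^2)}$. Finally, when $\rho$ is small we must select a few points out of many, and the points with the best estimates may be those with the largest errors. We deal with these obstacles in Section 2.2, Lemma 6 and Lemma 5, respectively.

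### 2.2 Metric lemmas

Choose a *pivot* $o\in V$ uniformly at random, and scale $d$ so that $w(o)=n$. Put
$$R(v)=d(o,v),\qquad G(u,v)=\tfrac12\big(R(u)+R(v)-d(u,v)\big).$$
Thus $\pi(R)=1$, and $G$ is the Gromov product at $o$. The triangle inequality gives
$$0\le G(u,v)\le\min(R(u),R(v)).\tag{1}$$
Bounded differences of distances were used for sampling by Indyk [I99a], in the 1-median problem.

From $d(u,v)\le R(u)+R(v)$ and $nd(u,v)\le w(u)+w(v)$ we get, for $A\subseteq V$,
$$d(A,A)\le2|A|R(A),\qquad d(A,A)\le 2|A|w(A)/n.\tag{2}$$
The cost of a partition $P=(P_i)$ is
$$\mathrm{COST}(P)=\frac W2-\frac12\sum_i d(P_i,P_i)=\frac W2+\sum_i\big(G(P_i,P_i)-|P_i|R(P_i)\big).\tag{3}$$
We measure errors against
$$\bar M(P)=\frac1n\sum_{v\notin P_0}(1+R(v)),$$
which lies between $\rho$ and $2$. Call the pivot *good* if $w(o)\le10W/n$. By Markov's inequality, this has probability at least $9/10$.

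**Lemma 1** *If the pivot is good, then $n^2\bar M(P)\le246\,\mathrm{COST}(P)$ for every partition $P$ with largest part $P_0$.*

**Proof:** For every $v$ we have $W\le2nw(v)$, hence $w(o)\le20w(v)$ and
$$n(1+R(v))\le2w(o)+w(v)\le41w(v).$$
Let $A=P_i$ with $i\ge1$, so that $|A|\le n/2$. Averaging $d(u,v)\le d(u,x)+d(x,v)$ over $x\notin A$ gives $d(A,A)\le2d(A,V\setminus A)$. Thus $w(A)\le3d(A,V\setminus A)$. Summing over $i\geq 1$ gives $w(V\setminus P_0)\le6\,\mathrm{COST}(P)$. ∎

### 2.3 Probabilistic lemmas

**Lemma 2** *Let $0<p\le1/2$ and $s\ge2p^2\ln(1/p)/\epsilon^2$. Let $Y$ be $p$ times the average of $s$ independent variables with values in $[-b,b]$. Then $E(|Y-EY|-\epsilon b)_+\le2\epsilon pb$.*

**Proof:** By Hoeffding's inequality [H63], $\Pr(|Y-EY|>tb)\le2e^{-st^2/2p^2}$. Integrating over $t\ge\epsilon$ bounds the expectation by $\frac{2bp^2}{s\epsilon}e^{-s\epsilon^2/2p^2}\le\epsilon pb/\ln(1/p)$. ∎

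**Lemma 3 (Dependent Rounding [GKPS06])** *Given a bipartite graph with edge values $x_e\in[0,1]$, one can generate in polynomial time variables $X_e\in\{0,1\}$ with the following properties. First, $EX_e=x_e$. Second, at every vertex the sum of the $X_e$ is the floor or the ceiling of the sum of the $x_e$. Third, $\mathrm{Cov}(X_e,X_{e'})\le0$ for distinct edges $e,e'$ with a common vertex.*

**Lemma 4 (Contraction; see [SB14], Lemma 26.9)** *For a bounded set $\mathcal A\subset\mathbb R^N$ and independent uniform signs $\sigma_j$, we have $E\sup_{a\in\mathcal A}\sum_j\sigma_j|a_j|\le E\sup_{a\in\mathcal A}\sum_j\sigma_ja_j$.*

The next lemma adapts median elimination [EMM06] and its multiple-arm version [ZCL14] to variances that have no common bound.

**Lemma 5 (Selection)** *Let $A$ be a finite set with a known function $r\ge0$ and unknown costs $c_1,\dots,c_q:A\to\mathbb R$, where $q\le1/\epsilon$. Suppose that for any $v$ and $s$ we can draw, in time $O(s+q)$, fresh estimates with*
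$$E\max_i|\hat c_i(v)-c_i(v)|^2\le48\,r(v)/s.$$
*Given $k\le|A|$, we can choose in time $O(|A|/\epsilon^2)$ a set $S'$ of $k$ points, with labels $i(v)$, such that*
$$E\sum_{v\in S'}c_{i(v)}(v)\le\min_{S\subseteq A,\,|S|=k}\ \sum_{v\in S}\Big(\min_ic_i(v)+\epsilon(1+r(v))\Big).$$

**Proof:** Assume $k\ge1$, and write $c=\min_ic_i$ and $\hat c=\min_i\hat c_i$. For $j\ge0$ put
$$\eta_j=\frac\epsilon{20}\Big(\frac45\Big)^j,\qquad s_j=\lceil48/\eta_j^2\rceil,\qquad\beta_j=2\eta_0+2\sum_{l\ge j}\eta_l.$$
Then $\sum_{j\ge0}\eta_j=\epsilon/4$ and $\beta_1=\epsilon/2$.

Start with $A_1=A$. While $|A_j|>k$, estimate the costs on $A_j$ with $s=s_j$. Let $A_{j+1}$ consist of the $\max(k,\lceil|A_j|/2\rceil)$ points with the smallest values of $\hat f=\hat c+(\beta_j-\eta_j)r$. The last set $A_J$ is $S'$. Estimate its costs again with $s=s_0$, and give each point the label of smallest estimate.

In every round performed, $|A_j|\le4|A|/2^j$, while $s_j=O((25/16)^j/\epsilon^2)$. Order statistics take linear time, so the total time is $O(|A|/\epsilon^2)$.

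For estimates made with $s=s_j$, let $\xi=\max_i|\hat c_i-c_i|$ and $\zeta=(\xi-\eta_jr)_+$. Where $r>0$ we have $\zeta\le\xi^2/(4\eta_jr)$, and where $r=0$ the estimates are exact. Hence $E\zeta(v)\le\eta_j/4$ for all $v$.

Put $f_j=c+\beta_jr$. In round $j$,
$$f_{j+1}-\zeta\le\hat f\le f_j+\zeta.$$
Let $m_j$ be the minimum of $f_j(S)$ over the $k$-subsets of $A_j$. Condition on the earlier rounds and fix a minimizer $S$. Let $a=|S\setminus A_{j+1}|$. Replace the $a$ eliminated points of $S$ by the $a$ points of $A_{j+1}\setminus S$ with smallest $\zeta$. This does not increase the sum of $\hat f$. If $a>0$, the new points form a fraction
$$\frac a{|A_{j+1}|-k+a}\le\frac k{|A_{j+1}|}\le\frac{2k}{|A_j|}$$
of $A_{j+1}\setminus S$. Therefore
$$m_{j+1}\le m_j+2\zeta(S)+\frac{2k}{|A_j|}\zeta(A_j),$$
and the expected increase in round $j$ is at most $k\eta_j$.

In the final labeling, $c_{i(v)}(v)\le c(v)+2\xi(v)\le f_J(v)+2\zeta(v)$, which adds at most $k\eta_0/2$ in expectation. The expected cost is thus at most $m_1+k\epsilon/4$. ∎

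## 3 A Sublinear Time PTAS

Distance queries, arithmetic operations and drawing a random number each take unit time.

**Theorem 1** *There is a randomized algorithm which, given an $n$-point metric, $\epsilon\in(0,1)$, and any number $K\geq 2$ of positive part sizes $p_in$ summing to $n$, outputs a partition with exactly these sizes. With probability at least $3/4$, its cost is at most $1+\epsilon$ times the minimum. The running time is*
$$O(n/\epsilon^2)+\mathrm{poly}(1/\epsilon)\,2^{O(h/\epsilon^2)}\ \le\ O(n/\epsilon^2)+2^{O(1/\epsilon^2)}.$$
*The same holds for maximization, with ratio $1-\epsilon$.*

### 3.1 The reduced problem

Let $L=\epsilon^{-2}$. An instance of the *reduced problem* consists of the following.

1. A function $r:V\to[0,L]$ with $\pi(r)\le1$, and a symmetric function $g$ with $|g(u,v)|\le\min(r(u),r(v))$. Both can be evaluated in constant time.
2. Labels $0,\dots,q$, where $1\le q\le1/\epsilon$, with coefficients $a_i\in[-1,1]$ and proportions $p_i>0$. The numbers $np_i$ are integers summing to $n$.
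3. A set $Q$ of labels which contains $0$ and omits at most one label, such that $\epsilon\le p_i\le p_0\le1-\epsilon$ for $i\in Q$.

For this problem, $h$ denotes $\sum_{i\in Q}H(p_i)^2$. For a vector $y=(y_0,\dots,y_q)$ of nonnegative measures on $V$, define
$$F(y)=\sum_ia_iy_i(r)+\sum_{i\in Q}g(y_i,y_i),\qquad M(y)=\sum_{i\ge1}y_i(1+r),\qquad F^+=F+4\epsilon M.$$
For a probability measure $\mu$, let $\mathcal P(\mu)$ be the set of such $y$ with $\sum_iy_i=\mu$ and $y_i(1)=p_i$ for all $i$. We identify a labeling of points with the vector whose $i$-th measure has mass $1/n$ at each point labeled $i$. A labeling of $V$ is *feasible* if it lies in $\mathcal P(\pi)$.

We will use three simple facts.

- If $y$ has total mass $1$, then $|F(y)|\le2L$ and $0\le M(y)\le2L$.
- Moving mass $b$ between the labels of such a $y$ changes $M$ by at most $2Lb$ and $F$ by at most $6Lb$. For the quadratic terms, use $g(y_i,y_i)-g(y_i',y_i')=g(y_i-y_i',y_i+y_i')$.
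- On $\mathcal P(\mu)$ we have $M\ge\rho\ge\epsilon$, so an error $O(\epsilon^2)$ is also $O(\epsilon)M$.

**Theorem 2** *In time $O(n/\epsilon^2)+\mathrm{poly}(1/\epsilon)2^{O(h/\epsilon^2)}$ one can compute a random feasible labeling $X$ such that $EF(X)\le F(y^*)+O(\epsilon)M(y^*)$ for every feasible labeling $y^*$.*

We prove this in Sections 4 and 5.

### 3.2 Proof of Theorem 1

It suffices to obtain relative error $O(\epsilon)$. If $p_0<\epsilon$, then by (2) and (3) every partition has cost between $(1-2\epsilon)W/2$ and $W/2$, and we output any one. So assume $p_0\ge\epsilon$.

Let $\kappa=1$ for minimization and $\kappa=-1$ for maximization. Let $P^*$ be an optimal partition, of cost OPT. Condition on a good pivot. We construct $P$ so that the error $\Gamma=\kappa(\mathrm{COST}(P)-\mathrm{OPT})\ge0$ satisfies
$$E\Gamma\le O(\epsilon)\,n^2\big(\bar M(P^*)+E\bar M(P)\big).\tag{4}$$
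By Lemma 1 this gives $E\Gamma\le O(\epsilon)(2\,\mathrm{OPT}+E\Gamma)$, hence $E\Gamma=O(\epsilon)\mathrm{OPT}$. Markov's inequality then proves the theorem with probability at least $(9/10)^2>3/4$.

**Case (i): $\rho<\epsilon$.** For any partition $P$ with the given sizes, the set $S=V\setminus P_0$ satisfies $w(S)-d(S,S)\le\mathrm{COST}(P)\le w(S)$. By (2),
$$|\mathrm{COST}(P)-w(S)|\le2\epsilon n^2\bar M(P).$$
Apply Lemma 5 with $A=V$, $r=R$, $k=\rho n$ and the single cost
$$c_1(v)=\kappa w(v)/n=\kappa\big(1+R(v)-2G(\pi,v)\big).$$
We estimate $G(\pi,v)$ from $s$ uniform points. By (1), $G(u,v)^2\le R(u)R(v)$, so the estimate of $c_1(v)$ has variance at most $4R(v)/s$. The selected set $S'$ satisfies
$$E[\kappa w(S')]\le\kappa w(V\setminus P_0^*)+\epsilon n^2\bar M(P^*).$$
Divide $S'$ arbitrarily into parts $1,\dots,K-1$. This gives (4).

**Case (ii): $\epsilon\le p_0\le1-\epsilon$.** Each part with $p_i\ge\epsilon$ becomes a label in $Q$, with $a_i=-\kappa p_i$. The other parts, if any, are merged into one label outside $Q$, with coefficient $0$. Put $r=\min(R,L)$ and $g=\kappa\min(G,L)$. This is an instance of the reduced problem, and $h$ has not increased. Define
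$$B=\{v:R(v)>L\},\qquad J(y)=\sum_ia_iy_i(R-r).$$
Note that $|B|\le\epsilon^2n$.

If a partition $P$ induces the labeling $y$, then
$$\Big|\frac{\kappa(\mathrm{COST}(P)-W/2)}{n^2}-F(y)-J(y)\Big|\le\epsilon\bar M(P)+\epsilon^2.\tag{5}$$
Indeed, by (2) the merged parts contribute at most $\epsilon n^2\bar M(P)$ in absolute value to (3). Truncation changes $G(u,v)$ only if $u\in B$, and then by at most $R(v)$. Its total effect is thus at most $|B|n\le\epsilon^2n^2$.

Compute $X$ by Theorem 2. We now modify it so as to minimize $J$. Give label $i$ a total of $np_i$ slots, and list the $n$ slots by nondecreasing coefficient. Exchange each point of $B$ lying outside the first $|B|$ slots with a point of $V\setminus B$ lying in them. Then arrange $B$ so that larger values of $R$ receive smaller coefficients. This needs at most $q$ order statistics, hence time $O(qn)$. Call the result $X'$.

By the rearrangement inequality, $X'$ minimizes $J$ over feasible labelings. The linear part of $F$ has not increased, since $r$ takes its largest possible value $L$ on $B$. At most $2\epsilon^2n$ points have moved, and $\sum_u|g(u,v)|\le n$ for each $v$. So the quadratic part of $F$ has changed by at most $4\epsilon^2$. With $y^*$ the labeling induced by $P^*$, we obtain
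$$E[F(X')+J(X')]\le F(y^*)+J(y^*)+O(\epsilon)M(y^*).$$
Split the merged label of $X'$ arbitrarily to obtain $P$. Since $\epsilon\le M(y^*)\le\bar M(P^*)$, applying (5) to $P$ and to $P^*$ gives (4). ∎

## 4 Small Instances by Linear Programming

**Lemma 6** *Let $\mu$ be a given probability measure whose masses are multiples of $1/N$, with $\mu(r)\le2$. In time $\mathrm{poly}(N,1/\epsilon,\log n)\,e^{4h/\epsilon^2}$ one can compute a random $z\in\mathcal P(\mu)$ such that, for every $y\in\mathcal P(\mu)$,*
$$EF^+(z)\le F(y)+O(\epsilon)M(y).$$

**Proof:** For $x\in\mathcal P(\mu)$ and $i\in Q$, put $\tilde x_i=x_i$ if $p_i\le1/2$, and $\tilde x_i=\mu-x_i$ otherwise. The second case can occur only for $i=0$. We have $0\le\tilde x_i\le\mu$, and the mass of $\tilde x_i$ is $\tilde p_i=\min(p_i,1-p_i)\in[\epsilon,1/2]$. Expanding the quadratic term gives
$$F^+(x)=\ell(x)+\sum_{i\in Q}g(\tilde x_i,\tilde x_i)$$
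for an explicit affine function $\ell$. Moreover,
$$\sum_{i\in Q}\tilde x_i(1+r)\le6M(x).\tag{6}$$
To see this, consider the term $i=0$. If $p_0>1/2$, it equals $M(x)$. Otherwise it is at most $5/2\le5\rho\le5M(x)$.

A *trial* proceeds as follows. For each $i\in Q$, draw
$$s_i=\lceil2\tilde p_i^2\ln(1/\tilde p_i)/\epsilon^2\rceil\le4\tilde p_i^2\ln(1/\tilde p_i)/\epsilon^2$$
independent points $u_{i1},\dots,u_{is_i}$ from $\mu$, and put $e_i(v)=\frac{\tilde p_i}{s_i}\sum_jg(u_{ij},v)$. Then minimize over $\mathcal P(\mu)$ the convex function
$$U(x)=\ell(x)+\sum_{i\in Q}\Big[\tilde x_i(e_i+\epsilon r)+\mu\big((g(\tilde x_i,\cdot)-e_i-\epsilon r)_+\big)\Big].$$
This is a linear program with $O(Nq)$ variables and constraints. We round the data of $U$ to $O(\log(N/\epsilon))$ bits, and so solve it in polynomial time to within $\epsilon^2$. Since $0\le\tilde x_i\le\mu$, we have $F^+\le U$ on $\mathcal P(\mu)$, whatever points were drawn.

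Make $\lceil8e^{4h/\epsilon^2}\ln(1/\epsilon)\rceil$ independent trials, and let $z$ be the solution with the smallest $F^+$.

Fix $y$. For the analysis only, *accept* each drawn point $u=u_{ij}$ independently with probability $\tilde y_i\{u\}/\mu\{u\}$. All the points of a trial are accepted with probability
$$\prod_{i\in Q}\tilde p_i^{\,s_i}\ge\exp\Big(-\frac4{\epsilon^2}\sum_{i\in Q}\big(\tilde p_i\ln(1/\tilde p_i)\big)^2\Big)\ge e^{-4h/\epsilon^2}.$$
Conditioned on this event, the $u_{ij}$ are independent with law $\tilde y_i/\tilde p_i$. Put $\xi_i=g(\tilde y_i,\cdot)-e_i$. Then
$$
\begin{aligned}
U(y)-F^+(y)&=\sum_{i\in Q}\big[\tilde y_i(\epsilon r-\xi_i)+\mu((\xi_i-\epsilon r)_+)\big]\\
&\le2\epsilon\sum_{i\in Q}\tilde y_i(r)+\sum_{i\in Q}\mu\big((|\xi_i|-\epsilon r)_+\big).
\end{aligned}
$$
Apply Lemma 2 at each $v$, with $b=r(v)$. The last sum has conditional expectation at most $4\epsilon\sum_i\tilde p_i$, so it is at most $8\epsilon\sum_i\tilde p_i$ with conditional probability at least $1/2$. In that case (6) gives $U(y)\le F^+(y)+48\epsilon M(y)$.

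With probability at least $1-\epsilon^4$, some trial succeeds in this way, and then $F^+(z)\le F(y)+52\epsilon M(y)+\epsilon^2$. Failure adds $O(L\epsilon^4)=O(\epsilon^2)$ to the expectation. ∎

**Proof of Theorem 2 for $n<\epsilon^{-29}$:** If $n<1/\epsilon$, we use exhaustive search. Since $H(p_i)\ge\epsilon$ for $i\in Q$, the number of feasible labelings is at most
$$\prod_{i\in Q}\binom n{np_i}\le\exp\Big(n\sum_{i\in Q}H(p_i)\Big)\le e^{h/\epsilon^2}.$$

Otherwise apply Lemma 6 to $\mu=\pi$. Round the values $x_{vi}=nz_i\{v\}$ by Lemma 3, on the bipartite graph of points and labels. The sums at the vertices are integers, so the result $X$ is a feasible labeling.

For each $i$, the sum $\sum_uX_{ui}$ is constant and its terms are nonpositively correlated. Hence $\sum_u|\mathrm{Cov}(X_{ui},X_{vi})|=2x_{vi}(1-x_{vi})$. Also $\sum_ix_{vi}(1-x_{vi})\le2(1-x_{v0})$. Thus
$$EF(X)-F(z)=\frac1{n^2}\sum_{i\in Q}\sum_{u,v}g(u,v)\,\mathrm{Cov}(X_{ui},X_{vi})\le\frac4{n^2}\sum_vr(v)(1-x_{v0})\le\frac4nM(z),$$
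where the expectation is conditional on $z$. As $n\ge1/\epsilon$, this gives $EF(X)\le F^+(z)$, and Lemma 6 finishes the proof. ∎

## 5 Large Instances by Hybrid Placement

Put
$$\Lambda=\epsilon^{-7},\qquad T=\epsilon^{-9},\qquad m=\epsilon^{-20},$$
and assume $n\ge Tm=\epsilon^{-29}$. The algorithm appears in Figure 1. It works with the penalized objective
$$\Phi(y)=F(y)+\Lambda\sum_i(y_i(1)-p_i)^2.$$
Each placement approximately minimizes the linearization of $\Phi$, as in the conditional gradient method [FW56].

---

1. **Sampling.** Let $\mu$ be the empirical measure of $m$ independent uniform points of $V$. If $\mu(r)>2$, output any feasible labeling and stop.

2. **Guessing.** Compute $z\in\mathcal P(\mu)$ by Lemma 6.

3. **Blocks.** Put each point of $V$ independently and uniformly into one of the blocks $V_1,\dots,V_T$.

4. **Placement.** Let $y^0=z$. For $t=1,\dots,T$:

   (a) Define, without computing them, the functions
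   $$\phi_i(v)=a_ir(v)+2\cdot\mathbb 1_{i\in Q}\;g(y_i^{t-1},v)+2\Lambda\big(y_i^{t-1}(1)-p_i\big),\qquad c_i=\phi_i-\phi_0.$$

   (b) Use Lemma 5, with costs $c_1,\dots,c_q$, to select and label $k_t=\lfloor\rho|V_t|\rfloor$ points of $V_t$. Label its other points $0$. Let $x^t$ be this labeling of $V_t$, with mass $1/n$ per point.

   (c) Put $y^t=y^{t-1}+x^t-z/T$.

5. **Output.** Now $y^T$ is a labeling of $V$. Move arbitrary points from overfull to underfull labels, and output the resulting feasible labeling $X$.

*Figure 1: The algorithm for large instances of the reduced problem.*

---

### 5.1 A Preliminary Property

We need the sample and the blocks to agree on all functions arising in step 4, although these functions depend on the sample. Bender and Krauthgamer [BK26] handle such a dependence by symmetrizing over a class that is invariant under exchanges with a second sample. The next lemma uses the same argument.

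For a measure $\lambda$, let $\mathcal G(\lambda)$ be the class of functions $\alpha+\beta r+g(\tau,\cdot)$, where $|\alpha|\le18\Lambda$, $|\beta|\le3$, and $\tau$ is a signed measure with $|\tau|\le2\lambda$ pointwise. Let $\mathcal F(\lambda)$ consist of the pointwise minima of $1+1/\epsilon$ members of $\mathcal G(\lambda)$, repetitions allowed. Let $\nu_t$ have mass $T/n$ at each point of $V_t$, and put
$$D_t=\sup_{f\in\mathcal F(\pi+\mu)}\big(\nu_t(f)-\mu(f)\big)\ge0.$$

**Lemma 7** *$ED_t=O(\epsilon^2)$.*

**Proof:** Fix points $v_j$, weights $b_j\ge0$, and a measure $\lambda$ of mass at most $3$. For a class $\mathcal C$, let $\mathcal R(\mathcal C)=E\sup_{f\in\mathcal C}\sum_j\sigma_jb_jf(v_j)$, with independent uniform signs $\sigma_j$.

For a single function, $E|\sum_j\sigma_jb_jf(v_j)|\le\|f\|_\infty\|b\|_2$. Applying this to $1$, to $r$ and to each $g(u,\cdot)$ gives
$$\mathcal R(\mathcal G(\lambda))\le(18\Lambda+3L+6L)\|b\|_2\le19\Lambda\|b\|_2.$$
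By Lemma 4 and the identity $\min(f,f')=\frac12(f+f')-\frac12|f-f'|$, the minima of a member of $\mathcal C$ and a member of $\mathcal C'$ form a class with $\mathcal R\le\mathcal R(\mathcal C)+\mathcal R(\mathcal C')$. Hence
$$\mathcal R(\mathcal F(\lambda))\le38\epsilon^{-8}\|b\|_2.\tag{7}$$

Let $v_1,\dots,v_m$ be the sample, and let $\mu'$ be the empirical measure of an independent copy $v_1',\dots,v_m'$. By Jensen's inequality,
$$E\sup_{f\in\mathcal F(\pi+\mu)}(\pi-\mu)(f)\le E\sup_{f\in\mathcal F(\pi+\mu+\mu')}\frac1m\sum_j\big(f(v_j')-f(v_j)\big).$$
Exchanging $v_j$ with $v_j'$ preserves both the joint law and the class on the right. We may therefore multiply the terms by random signs, and (7) gives the bound $76\epsilon^{-8}/\sqrt m=76\epsilon^2$.

Next condition on $\mu$. The weights $b_v=\nu_t\{v\}$ are independent, with mean $1/n$ and $E\|b\|_2^2=T/n\le1/m$. Symmetrizing with an independent copy of these weights bounds $E\sup_{f\in\mathcal F(\pi+\mu)}(\nu_t-\pi)(f)$ by $76\epsilon^2$ in the same way. Add the two bounds. ∎

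### 5.2 Proof of Theorem 2 for $n\ge\epsilon^{-29}$

#### 5.2.1 Part 1: Estimates and running time

We have $y^t=x^1+\dots+x^t+(1-t/T)z$. Thus $y_i^t\ge0$ and $\sum_iy_i^t\le\pi+\mu$.

To estimate the costs at $v$, let $\omega\le2$ be the total mass of $y^{t-1}$, and draw a pair $(u,j)$ with probability $y_j^{t-1}\{u\}/\omega$. This is a mixture of a uniform labeled point and a draw from $z$. It takes constant time once an alias table [W77] for $z$ has been built.

Consider the vector with $\omega g(u,v)$ in coordinate $j$ and zeros elsewhere. Its mean is $(g(y_j^{t-1},v))_j$. Since $g(u,v)^2\le r(u)r(v)$, its mean squared norm is at most
$$\omega\,r(v)\,(\pi+\mu)(r)\le6r(v).$$
The average of $s$ such vectors therefore has mean squared Euclidean error at most $6r(v)/s$. The squared error in any $c_i(v)$ is at most $8$ times the squared Euclidean error, as the other terms of $c_i$ are known exactly. So the hypothesis of Lemma 5 holds.

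Step 4 thus takes time $O(n/\epsilon^2)+\mathrm{poly}(1/\epsilon)$, and so do steps 1, 3 and 5. Step 2 takes time $\mathrm{polylog}(n)\cdot\mathrm{poly}(1/\epsilon)e^{4h/\epsilon^2}$. By $ab\le a^2+b^2$, this is $O(n)+\mathrm{poly}(1/\epsilon)e^{8h/\epsilon^2}$.

#### 5.2.2 Part 2: One placement

Condition on $\mu$ with $\mu(r)\le2$, on $z$, on the blocks, and on $x^1,\dots,x^{t-1}$. Put $\Delta=x^t-z/T$. Then
$$\Phi(y^t)-\Phi(y^{t-1})=\sum_i\Delta_i(\phi_i)+\sum_{i\in Q}g(\Delta_i,\Delta_i)+\Lambda\sum_i\Delta_i(1)^2.$$
Since $\sum_i\|\Delta_i\|_1\le(\nu_t(1)+1)/T$, the last two sums total at most $2\Lambda(\nu_t(1)+1)^2/T^2$. The first sum is
$$\sum_i\Delta_i(\phi_i)=\frac1T(\nu_t-\mu)(\phi_0)+\sum_{i\ge1}x_i^t(c_i)-\frac1T\sum_{i\ge1}z_i(c_i).\tag{8}$$

Let $c'=\min_{i\ge1}c_i+\epsilon(1+r)$. The constant term of each $c_i$ is at most $8\Lambda$ in absolute value, so $|c'|\le8\Lambda+1+7L\le9\Lambda$. Let $\theta$ be the $k_t$-th smallest value of $c'$ on $V_t$, or $-9\Lambda$ if $k_t=0$. Define
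$$f=\theta\rho+\min(0,c'-\theta).$$
This is the minimum of the constant $\theta\rho$ and the $q$ functions $c_i+\epsilon(1+r)-(1-\rho)\theta$. All of these lie in $\mathcal G(\pi+\mu)$, and so does $\phi_0$. Hence $f,\phi_0\in\mathcal F(\pi+\mu)$.

On the block, Lemma 5 gives
$$E\sum_{i\ge1}x_i^t(c_i)\le\frac1n\Big(\theta k_t+\sum_{v\in V_t}\min(0,c'(v)-\theta)\Big)\le\frac{\nu_t(f)}T+\frac{9\Lambda}n.$$
On the sample, the measure $\bar z=\sum_{i\ge1}z_i$ has mass $\rho$ and satisfies $\bar z\le\mu$. Therefore
$$\mu(f)\le\theta\rho+\bar z(c'-\theta)=\bar z(c')\le\sum_{i\ge1}z_i(c_i)+\epsilon M(z).$$
Substituting both bounds in (8), we obtain
$$E\Phi(y^t)-\Phi(y^{t-1})\le\frac{\epsilon M(z)+2D_t}T+\frac{9\Lambda}n+\frac{2\Lambda(\nu_t(1)+1)^2}{T^2}.\tag{9}$$

#### 5.2.3 Part 3: Summing the errors

Step 5 moves mass $\frac12\sum_i|y_i^T(1)-p_i|$. Using $3L|a|\le\Lambda a^2+9L^2/(4\Lambda)$, we get
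$$F(X)\le\Phi(y^T)+\frac{9(q+1)L^2}{4\Lambda}\le\Phi(y^T)+5\epsilon^2.$$
Also $\Phi(y^0)=F(z)$. Summing (9) therefore gives, when $\mu(r)\le2$,
$$E[F(X)\mid\mu,z,V_1,\dots,V_T]\le F^+(z)+Z,\tag{10}$$
where
$$Z=5\epsilon^2+\frac2T\sum_tD_t+\frac{9\Lambda T}n+\frac{2\Lambda}{T^2}\sum_t(\nu_t(1)+1)^2.$$
The variable $Z$ is nonnegative. By Lemma 7 and $E(\nu_t(1)+1)^2\le4+T/n\le5$, we have $EZ=O(\epsilon^2)$.

It remains to compare $z$ with $y^*$. Give each sample point its label in $y^*$ and mass $1/m$. The resulting vector has expected $M$-value $M(y^*)$. Its expected $F$-value is within $2L/m$ of $F(y^*)$, since only the $m$ diagonal terms are biased. The mass of label $i$ has mean $p_i$ and variance at most $p_i/m$. So moving an expected mass of at most $\sqrt{(q+1)/m}$ produces a vector $y^\mu\in\mathcal P(\mu)$ with
$$EF(y^\mu)\le F(y^*)+O(\epsilon^2),\qquad EM(y^\mu)\le M(y^*)+O(\epsilon^2).$$

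Since $\pi(r^2)\le L$, Chebyshev's inequality gives $\Pr(\mu(r)>2)\le L/m$. This event affects the expectations of $F$ and $M$ by only $O(L^2/m)=O(\epsilon^2)$. Outside it, combine (10) with Lemma 6 for $y=y^\mu$. We obtain $EF(X)\le F(y^*)+O(\epsilon)M(y^*)$. This completes the proof of Theorem 2, and with it that of Theorem 1. ∎

**Remarks.**

1. Step 2 reads only distances among the sample and the pivot. The whole scheme therefore reads $O(n/\epsilon^2)+\mathrm{poly}(1/\epsilon)$ distinct distances.
2. The polynomials in $1/\epsilon$ have large degree, which we have not tried to reduce. They do not multiply $n$.

## 6 Extensions

### 6.1 Metric MAX-$K$-CUT

Here the cost is maximized over all partitions into at most $K$ parts. The following bound does not depend on $K$.

**Theorem 3** *For $2\le K\le n$, Metric MAX-$K$-CUT can be approximated within $1-\epsilon$, with probability at least $3/4$, in time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$.*

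**Proof:** If $K>1/(4\epsilon)$, any partition into $K$ nearly equal parts has cost at least $(1-16\epsilon)W/2$, by (2). So let $K\le1/(4\epsilon)$. If $n<\epsilon^{-29}$, apply Theorem 1 to each of the at most $(n+1)^K=2^{O(1/\epsilon^2)}$ size vectors and keep the best result.

Otherwise, condition on a good pivot. A random bipartition shows $\mathrm{OPT}\ge W/4$, so $n^2\le10W\le40\,\mathrm{OPT}$. It therefore suffices to obtain expected error $O(\epsilon n^2)$.

Put $b=\lceil\epsilon^2n\rceil$. Call a vector of $K$ sizes *admissible* if all of them lie in $[b,(1-\epsilon)n]$ and all but at most one are multiples of $b$. There are $2^{O(1/\epsilon^2)}$ admissible vectors.

We first show that one of them is nearly optimal. Take an optimal partition, allowing empty parts, whose largest part has size $n_0\ge4\epsilon n$. Raise the size of each other part to the least possible positive multiple of $b$, making that of part $1$ at least $\epsilon n$. This requires at most $\epsilon n+Kb\le2\epsilon n$ points. Take them to be the set $S$ of points of $P_0$ with smallest $R$, so that $R(S)\le|S|n/n_0$. The new sizes are admissible. A moved point $v$ joins a part of size at most $2n_0$, and so reduces the cost by at most $2n_0R(v)+n$. The total loss is at most $3n|S|\le6\epsilon n^2$.

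Each admissible vector falls under Case (ii) of Section 3.2, with the same $r$ and $g$. Every label has at least $b\ge|B|$ slots, so the minimum of $J$ is $J_{\min}=(\min_ia_i)\,\pi(R-r)$.

Draw one sample $\mu$, and run step 2 of Figure 1 for every admissible vector. Keep the vector that minimizes $F^+(z)+J_{\min}$. Run steps 3 to 5, and the final steps of Case (ii), for this vector only. Inequality (10) still applies, because $Z$ does not depend on the sizes or the coefficients. The chosen value $F^+(z)+J_{\min}$ is at most that of the nearly optimal vector, whose expectation is bounded as in Section 5.2.3. Now (5), with $\bar M\le2$, gives expected error $O(\epsilon n^2)$. Markov's inequality concludes the proof. ∎

### 6.2 Dense graphs and the lower bound

Given edge weights $A_{uv}\in[0,1]$, put $d(u,v)=1+A_{uv}$ for $u\ne v$. This is a metric. For prescribed sizes, the number of separated pairs is fixed and is at most $\rho n^2$, so every partition has metric cost at most $2\rho n^2$. Theorem 1 therefore gives the following.

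**Corollary 1** *In a graph with edge weights in $[0,1]$, a minimum or maximum cut with any prescribed part sizes can be found to within additive error $\epsilon\rho n^2$, with the success probability and running time of Theorem 1.*

Conversely, let $\epsilon<10^{-3}$ and $\epsilon=\omega(\sqrt{\log n/n})$. By [GHP26, Theorem C.1], finding a graph bisection within $\epsilon n^2$ of the minimum, with probability above $1/100$, requires $\Omega(n/\epsilon^2)$ adjacency queries. By the same transformation, a $(1+\epsilon)$-approximation for Metric MIN-BISECTION requires $\Omega(n/\epsilon^2)$ distance queries in this range, even for distances $1$ and $2$.

## 7 Further research

We have not proved a lower bound on the exponential term, and it would be interesting to know whether $\sum_iH(p_i)^2$ gives the right dependence on the sizes. The query lower bound above concerns bisection, and fewer queries may suffice when all parts are small. Another question is whether $O(n/\epsilon^2)$ queries, with no additive polynomial in $1/\epsilon$, suffice for all sizes within the same running time.

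## References

[AKK95] S. Arora, D. Karger and M. Karpinski, *Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems*, Proc. 27th ACM STOC (1995).

[BK26] I. Bender and R. Krauthgamer, *Optimal Sample Complexity for Max-Cut*, arXiv:2611.03205 (2026).

[EM18] H. Esfandiari and M. Mitzenmacher, *Metric Sublinear Algorithms via Linear Sampling*, Proc. 59th IEEE FOCS (2018).

[EMM06] E. Even-Dar, S. Mannor and Y. Mansour, *Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems*, J. Machine Learning Research 7 (2006).

[FK06] W. Fernandez de la Vega and M. Karpinski, *Trading Tensors for Cloning: Constant Time Approximation Schemes for Metric MAX-CSP*, ECCC TR06-155 (2006).

[FKK04] W. Fernandez de la Vega, M. Karpinski and C. Kenyon, *Approximation Schemes for Metric Minimum Bisection and Partitioning*, report, University of Bonn (2003); conference version in Proc. 15th ACM-SIAM SODA (2004).

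[FKKV05] W. Fernandez de la Vega, R. Kannan, M. Karpinski and S. Vempala, *Tensor Decomposition and Approximation Schemes for Constraint Satisfaction Problems*, Proc. 37th ACM STOC (2005).

[FW56] M. Frank and P. Wolfe, *An Algorithm for Quadratic Programming*, Naval Research Logistics Quarterly 3 (1956).

[GGR96] O. Goldreich, S. Goldwasser and D. Ron, *Property Testing and its Connection to Learning and Approximation*, Proc. 37th IEEE FOCS (1996); J. ACM 45 (1998).

[GHP26] S. Garg, S. He and P. A. Papakonstantinou, *Query Lower Bounds for Correlation Clustering under Memory Constraints*, arXiv:2605.23104 (2026).

[GKPS06] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan, *Dependent Rounding and its Applications to Approximation Algorithms*, J. ACM 53 (2006).

[H63] W. Hoeffding, *Probability Inequalities for Sums of Bounded Random Variables*, J. American Statistical Association 58 (1963).

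[I99a] P. Indyk, *Sublinear Time Algorithms for Metric Space Problems*, Proc. 31st ACM STOC (1999).

[I99b] P. Indyk, *A Sublinear Time Approximation Scheme for Clustering in Metric Spaces*, Proc. 40th IEEE FOCS (1999).

[KLRSZ26] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn and S. Zhou, *A Fixed Parameter Sublinear Time Approximation Scheme for Metric Min-Sum Clustering*, arXiv:2610.15148 (2026).

[MS08] C. Mathieu and W. Schudy, *Yet Another Algorithm for Dense Max Cut: Go Greedy*, Proc. 19th ACM-SIAM SODA (2008).

[SB14] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[W77] A. J. Walker, *An Efficient Method for Generating Discrete Random Variables with General Distributions*, ACM Trans. Mathematical Software 3 (1977).

[Y14] G. Yaroslavtsev, *Going for Speed: Sublinear Algorithms for Dense r-CSPs*, arXiv:1407.7887 (2014).

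[ZCL14] Y. Zhou, X. Chen and J. Li, *Optimal PAC Multiple Arm Identification with Applications to Crowdsourcing*, Proc. 31st ICML (2014).
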